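\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\anti}{\mathrm{anti}}
\newcommand{\one}{\mathbf 1}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1.}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\sc\Large Iterative Isotone Regression in the Plane:\\[1mm]
Boosting Can Be Polynomially Slower\\[1mm] than Backfitting}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Guyader, J\'egou, N\'emeth and N\'emeth proved that, with one covariate, alternating isotonic and antitonic regressions gives the same fits whether one proceeds by backfitting or by boosting. We show that with two covariates these algorithms do not even have the same worst-case rate. When the data are the sum of an isotone and an antitone function, both bounded by one, the backfitting residual after $k$ iterations has norm at most $(2k)^{-1/2}$, whatever the design. We construct such data, on a discrete and highly non-uniform design in the unit square, for which the boosting residual has norm at least $k^{-1/2+\alpha}$ for all large $k$, with a small absolute constant $\alpha>0$. On this example the boosting fits are unbounded, while the backfitting fits remain bounded.
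\end{abstract}

\section{Introduction}

Consider the regression model $Y=r(X)+\varepsilon$, where $X$ takes its values in $\R^d$, ordered coordinatewise. Suppose that
\begin{equation}\label{eq:model}
r=u+b,
\end{equation}
with $u$ bounded and isotone (non-decreasing), and $b$ bounded and antitone (non-increasing). For $d=1$, this says that $r$ has bounded variation. Each term of (\ref{eq:model}) can be fitted by projecting onto a convex cone \cite{BBBB}, and there are two standard ways of combining the projections. Backfitting \cite{BHT} recomputes each term from the partial residual left by the other one. Boosting \cite{BY} fits the global residual and adds the result to the current estimate.

\medskip

Guyader, J\'egou, N\'emeth and N\'emeth \cite{GJNN} studied both procedures for $d=1$, under the names Iterative Isotonic Regression (\textsf{I.I.R.}) and Iterative Isotonic Bias Reduction (\textsf{I.I.B.R.}). Their Theorem 2 states that the two coincide at every step. They deduce that the fitted components converge to the Jordan decomposition of the data. Consistency for a suitable number of iterations and bounded noise was then obtained in \cite{GHJM}, where rates of convergence were left open.

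\medskip

Both algorithms make sense in any dimension. The proof in \cite{GJNN} uses the isotonicity of the projection for the order induced by the cone, and by Corollary 1 of that paper this property is lost as soon as a design point has two immediate successors. One might still hope that the algorithms behave alike up to constants. The linear theory points in that direction: if the two cones are replaced by subspaces and the data lie in their sum, the residual after $k$ iterations is $O(k^{-1/2})$ (Borodin and Kopeck\'a \cite[Theorem 3]{BK}). Backfitting retains this rate for cones. Hence, by \cite{GJNN}, so does boosting on the line.

\medskip

We prove that this fails already for $d=2$. For suitable designs, and noiseless data of the form (\ref{eq:model}), boosting misses the rate $k^{-1/2}$ by a power of $k$. Its fitted values also become arbitrarily large, whereas those of backfitting stay bounded on the same data. Theorem \ref{th:main} gives, for each large $k$, an example with $O(k)$ observations. Corollary \ref{cor:single} gives a single distribution which works for all large $k$. Thus $d=1$ is the only dimension in which the equivalence of \cite{GJNN} holds, even at the level of worst-case rates.

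\medskip

The closest lower bounds that we know of concern matching pursuit, of which \textsf{I.I.B.R.} is an instance. For a general dictionary, DeVore and Temlyakov \cite{DT} proved the rate $k^{-1/6}$. Livshitz and Temlyakov \cite{LT} showed that the rate $k^{-1/2}$ can fail, and Klusowski and Siegel \cite{KS} identified the worst exponent, about $0.182$. In these examples, the elements of the dictionary are built one by one along a prescribed trajectory. Here the dictionary consists of all monotone functions of two variables, and only the design and the data are at our disposal. A different construction is therefore needed.

\medskip

Section \ref{sec:design} describes the design, together with a continuous-time greedy flow along which the residual repeatedly doubles in amplitude. Section \ref{sec:iir} transfers this behavior to the algorithm, and Section \ref{sec:disc} discusses what remains open. The longer proofs are in the Appendix.

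\medskip

Let us close with the limits of this work. Our statements concern the approximation of the data by the iterates, and we do not study the statistical risk of a stopping rule. The designs are very far from uniform. Finally, the gap between the exponents that we obtain is tiny, and we have not tried to optimize it.

\section{A self-similar design in the plane}\label{sec:design}

For $v=(v_1,v_2)$ and $v'=(v_1',v_2')$, write $v\le v'$ if $v_1\le v_1'$ and $v_2\le v_2'$, and write $v<v'$ if moreover $v\ne v'$. Let $P\subset\R^2$. A set $S\subset P$ is \emph{order-convex} if it contains every point of $P$ lying between two of its points. It is an \emph{upper set} if $\one_S$ is isotone on $P$. Throughout, $C$ denotes an absolute constant which may change from line to line.

\medskip

We call \emph{bar} a pair of integers $p=(c,j)$ of one of the following two kinds, and we give it a \emph{height} $h(p)$:
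$$
\begin{array}{lll}
1\le j\le 6,& -16\le c+j\le -6,& h(p)=2(c+j)+10+\one_{\{j\ge4\}};\\
1\le j\le 2,& -5\le c+j\le 0,& h(p)=c+j+6.
\end{array}
$$
There are $78$ bars. The left index $c$ lies in ${\cal L}=\{-22,\dots,-1\}$, the right index $j$ in ${\cal R}=\{1,\dots,6\}$, and the height in ${\cal L}\cup{\cal R}$. Two features of this list matter.
\begin{itemize}
\item[(B1)] Each height in ${\cal L}$ carries three bars. Each height in ${\cal R}$ carries two bars, with right indices $1$ and $2$.
\item[(B2)] If $p=(c,j)$ and $p'=(c',j')$ are distinct bars with $c\le c'$ and $j\le j'$, then $h(p)<h(p')$.
\end{itemize}
Put $\pi(c,z)=(c-z/600,\,z)$. The \emph{ends} of the bar $p=(c,j)$, and the \emph{guard} of index $c\in{\cal L}$, are the points
$$p^-=\pi\Big(c,\,h(p)-\frac1{4j}\Big),\qquad p^+=\pi\Big(j,\,h(p)+\frac1{4j}\Big),\qquad g_c=\pi(c,-23).$$
Let $G_0$ be the set of these $178$ points. For $c\in{\cal L}\cup{\cal R}$, those of the form $\pi(c,\cdot)$ make up the \emph{column} $c$, and they are pairwise incomparable. A point is \emph{left} or \emph{right} according to whether its column is in ${\cal L}$ or in ${\cal R}$. Let $Z_0$ be the set of points of
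$$\Big(\big(\tfrac12+\Z\big)\times\tfrac1{240}\Z\Big)\cap[-24,24]^2$$
which lie in none of the rectangles $\{v:p^-\le v\le p^+\}$.

\medskip

The map $\Phi(v_1,v_2)=(v_2/600,\,v_1)$ is an order isomorphism of the plane. \emph{Generation} $i$ consists of $G_i=\Phi^i(G_0)$ and $Z_i=\Phi^i(Z_0)$, and inherits its bars, guards and columns from generation $0$. Given $N\ge2$, set
$$G=\bigcup_{i=0}^NG_i,\qquad Z=\bigcup_{i=0}^NZ_i,\qquad P=G\cup Z\cup\{\bot,\top\},$$
where $\top=(25,25)$ and $\bot=(-25,-25)$. We write $v\ll v'$ if $v\le z\le v'$ for some $z\in Z$.

\medskip

We rank the points of $G$ from $1$ to $178(N+1)$, generation by generation. Within a generation, take $c=-22,\dots,-1$ in turn. For each $c$, list the bars with left index $c$ by decreasing right index, writing $p^-$ and then $p^+$ for each of them, and finish with $g_c$.

\begin{lemma}\label{lem:geo}
Let $p=(c,j)$ be a bar of generation $i<N$.
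\begin{itemize}
\item[(a)] The set $I_p=\{v\in P:p^-\le v\le p^+\}$ consists of $p^-$, $p^+$ and the column $h(p)$ of $G_{i+1}$. It remains order-convex if we add the points of the column $c$ of $G_i$ which are ranked before $p^-$.
\item[(b)] Every $v\in G\setminus I_p$ ranked after $p^+$ satisfies $p^-\ll v$ or $v\ll p^+$. Every $v\in G$ ranked after a guard $g$ satisfies $g\ll v$.
\end{itemize}
Moreover, let $v\in G_i$ and $v'\in G\setminus G_{i-1}$, where $0\le i\le N$ and $G_{-1}=\emptyset$.
\begin{itemize}
\item[(c)] If $v$ is left and $v'<v$, then $v'\ll v$. If $v$ is right and $v<v'$, then $v\ll v'$.
\end{itemize}
\end{lemma}

The points of $Z$ will be much heavier than those of $G$, so that the algorithm can hardly change its fit there. This leads us to the set ${\cal F}$ of \emph{moves}. A move is a function $f:P\to\{-1,0,1\}$ which vanishes outside $G$ and satisfies
\begin{equation}\label{eq:move}
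v\le v''\le v'\ \text{ and }\ f(v)f(v')\ne0\quad\Longrightarrow\quad f(v)=f(v'')=f(v').
\end{equation}
For example, $\pm\one_S$ is a move whenever $S\subset G$ is order-convex. If $v\ll v'$, then every move vanishes at $v$ or at $v'$.

\begin{lemma}\label{lem:moves}
The moves are exactly the functions $\one_A-\one_B$ which vanish outside $G$, where $A$ and $B$ are upper sets containing $\top$ but not $\bot$.
\end{lemma}

\begin{proof}
Let $f=\one_A-\one_B$ and $v\le v''\le v'$, with $f(v')\ne0$ and, say, $f(v)=1$. Then $v''$ and $v'$ are in $A$. Hence $v'\notin B$, and so $v''\notin B$, which gives (\ref{eq:move}). Conversely, let $f$ be a move. Let $D$ consist of $\top$ and of the zeros of $f$ lying above some point of its support. By (\ref{eq:move}), $A=D\cup\{f=1\}$ and $B=D\cup\{f=-1\}$ are upper sets.
\end{proof}

Put $L=10^{15}$ and $w(v)=L^{-\mathrm{rank}(v)}$ for $v\in G$. For functions $\rho$ vanishing outside $G$, define
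$$\langle\rho,f\rangle_w=\sum_{v\in G}w(v)\rho(v)f(v),\qquad J(\rho)=\max_{f\in{\cal F}}\langle\rho,f\rangle_w.$$
A move attaining the maximum is called \emph{optimal}. Our data are
\begin{equation}\label{eq:data}
y(v)=\begin{cases}3&\text{if $v$ is a left point of $G_0$,}\\ 2&\text{if $v$ is a right point of $G_0$,}\\ 0&\text{otherwise.}\end{cases}
\end{equation}
The function $J$ is finite and convex. By \cite[Theorems 3.1 and 3.2]{Brezis}, there is a unique Lipschitz curve $(\rho_t)_{t\ge0}$ with $\rho_0=y$ and $-\dot\rho_t\in\partial J(\rho_t)$ for almost every $t$, and $J(\rho_t)$ is non-increasing. In other words,
\begin{equation}\label{eq:flow}
\dot\rho_t=-\sum_{f\in{\cal F}}q_f(t)f,
\end{equation}
where $q(t)$ is a probability vector carried by the optimal moves, which we choose measurably. Since $\langle\rho_t,\dot\rho_t\rangle_w=-J(\rho_t)\le0$, the norm $\|\rho_t\|_w$ is non-increasing as well. This flow is of the same type as infinitesimal forward stagewise regression \cite{EHJT}.

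\medskip

Let us describe the mechanism informally. The weights make the flow erase the bars one after the other, in the spirit of the bad orderings for greedy graph coloring \cite{Johnson}. While it erases both ends of a bar, condition (\ref{eq:move}) forces it to create a residual of the opposite sign on a whole column of the next generation. By Lemma \ref{lem:geo}(b), it cannot touch any other point of later rank in the meantime. Each right column is charged by two bars, so the amplitude doubles at each generation. Each left column is charged by three bars, so the right end of a bar always runs out first. The guards protect the later points while the remains of the left ends are erased.

\begin{proposition}\label{pro:flow}
Let $\omega=L^{-178N}$, and let $v^\star$ be the first point of $G_N$, so that $w(v^\star)=\omega/L$. There exist $m\in[1.98^N,\,2\cdot2.02^N]$ and times $0<T'<T\le400m$ such that
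$$T-T'\ge m,\qquad \|\rho_{T'}\|_w^2\le C\omega m^2,\qquad |\rho_T(v^\star)|\ge m.$$
\end{proposition}

\section{Iterative Isotone Regression with two covariates}\label{sec:iir}

\subsection{Framework and convergence of backfitting}

Let $\mu$ be a probability measure with finitely or countably many atoms in $\R^d$ and no other mass, for instance the empirical measure of a sample. Functions are considered on the set of atoms, and $\|\cdot\|$ is the norm of $L^2(\mu)$. Let $\iso$ and $\anti$ be the metric projections onto the cone ${\cal C}^+$ of isotone functions and onto ${\cal C}^-=-{\cal C}^+$. Given $y\in L^2(\mu)$, the two algorithms of \cite{GJNN} read as follows.

\medskip

\noindent{\bf Algorithm 1} (\textsf{I.I.R.}, backfitting). Start from $\hat b^{(0)}=0$ and put, for $k\ge1$,
$$\hat u^{(k)}=\iso(y-\hat b^{(k-1)}),\qquad \hat b^{(k)}=\anti(y-\hat u^{(k)}),\qquad \hat y^{(k)}=\hat u^{(k)}+\hat b^{(k)}.$$

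\noindent{\bf Algorithm 2} (\textsf{I.I.B.R.}, boosting). Start from $\tilde y^{(0)}=0$ and put, for $k\ge1$,
\begin{gather*}
\tilde u^{(k)}=\iso(y-\tilde y^{(k-1)}),\qquad \tilde b^{(k)}=\anti(y-\tilde y^{(k-1)}-\tilde u^{(k)}),\\
\tilde y^{(k)}=\tilde y^{(k-1)}+\tilde u^{(k)}+\tilde b^{(k)}.
\end{gather*}

Recall that $e-\iso(e)$ is orthogonal to $\iso(e)$ and has a non-positive inner product with every isotone function. In particular, it is orthogonal to the constants. The analogous facts hold for $\anti$. It follows that
\begin{equation}\label{eq:pyth}
\|y-\tilde y^{(k-1)}\|^2=\|y-\tilde y^{(k)}\|^2+\|\tilde u^{(k)}\|^2+\|\tilde b^{(k)}\|^2 .
\end{equation}
The next bound is the usual Fej\'er estimate for alternating projections. We apply it through the Von Neumann interpretation of \textsf{I.I.R.} given in \cite{GJNN}.

\begin{proposition}\label{pro:back}
If $y=u+b$ with $u\in{\cal C}^+$ and $b\in{\cal C}^-$, then for all $k\ge1$,
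$$\|y-\hat y^{(k)}\|\le\frac{\|b\|}{\sqrt{2k}},\qquad \|\hat u^{(k)}-u\|\le\|b\|,\qquad\|\hat b^{(k)}-b\|\le\|b\|.$$
\end{proposition}

\begin{proof}
The points $z_0=y$, $z_{2k-1}=\hat u^{(k)}$, $z_{2k}=y-\hat b^{(k)}$ are alternating projections onto ${\cal C}^+$ and $y+{\cal C}^+$. Both sets contain $u$, so
$$\|z_l-u\|^2+\|z_l-z_{l-1}\|^2\le\|z_{l-1}-u\|^2 .$$
The steps $\|z_l-z_{l-1}\|$ are non-increasing, because $z_{l-1}$ belongs to the set onto which $z_l$ is projected. Summing over $l\le2k$ gives the three inequalities.
\end{proof}

\subsection{The gap with Iterative Isotonic Bias Reduction}

For a sample of distinct points on the line, $\tilde y^{(k)}=\hat y^{(k)}$ by \cite[Theorem 2]{GJNN}, so Proposition \ref{pro:back} also bounds the boosting residual. Our main result shows that no bound of this order holds in the plane.

\begin{theorem}\label{th:main}
Let $\kappa=10^{-5}$. For every sufficiently large $k$, there is a sample of at most $Ck$ points of $\R^2$, of which at most $C\log k$ are distinct, and there are data $y=u+b$, with $u$ isotone, $b$ antitone and $\|u\|_\infty,\|b\|_\infty\le1$, such that, for the empirical measure,
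\begin{itemize}
\item[(i)] $\|y-\hat y^{(l)}\|\le(2l)^{-1/2}$ and $\|\hat y^{(l)}\|_\infty\le6$ for all $l\ge1$;
\item[(ii)] $\|y-\tilde y^{(k)}\|\ge k^{-1/2+\kappa}$ and $\sup_l\|\tilde y^{(l)}\|_\infty\ge k^{\kappa}$.
\end{itemize}
\end{theorem}

To prove it, we run \textsf{I.I.B.R.} on the set $P$ and the data (\ref{eq:data}). Let $M\le CN$ be the number of points of $P$, and let $0<\delta\le1/M$. We use the weights
$$W(\bot)=W(\top)=1,\qquad W=\delta^6\ \text{ on }Z,\qquad W=\delta^{10}w\ \text{ on }G,$$
and write $\|\cdot\|_W$ for the associated norm. The total weight lies between $2$ and $3$, and normalizing it does not affect the algorithms. The natural clock of boosting is the accumulated range
$$s_k=\sum_{l=1}^k\big(\tilde u^{(l)}(\top)-\tilde u^{(l)}(\bot)\big).$$
With this clock, the residual follows the flow.

\begin{proposition}\label{pro:track}
One has $\tilde y^{(k)}\to y$ and $0\le s_k-s_{k-1}\le2\delta^5$. Moreover, if $T\ge1$, $k\ge1$ and $t\in[s_{k-1},s_k]\cap[0,T]$, then
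$$\|y-\tilde y^{(k)}-\rho_t\|_W^2\le200MT\delta^{11}.$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $m$, $T'$, $T$, $\omega$ and $v^\star$ from Proposition \ref{pro:flow}. Suppose that $N$ is large and that
\begin{equation}\label{eq:delta}
\delta\le L^{-179N}=\omega L^{-N}.
\end{equation}
Since $MT\le CN\,2.02^N$, Proposition \ref{pro:track} gives
\begin{equation}\label{eq:close}
\|y-\tilde y^{(l)}-\rho_t\|_W^2\le\delta^{10}\omega/L=W(v^\star)\qquad\text{for }t\in[s_{l-1},s_l]\cap[0,T].
\end{equation}
For $t\le T$, we have $\|\rho_t\|_W^2\ge\|\rho_T\|_W^2\ge m^2W(v^\star)$. As $\tilde y^{(l)}\to y$, inequality (\ref{eq:close}) forces $s_l$ to exceed $T$ eventually. Let $k_1$ and $k_2$ be the first indices with $s_{k_1}\ge T'$ and $s_{k_2}\ge T$. Using (\ref{eq:close}) at $T'$ and at $T$, and recalling that $y(v^\star)=0$, we get
\begin{equation}\label{eq:two}
\|y-\tilde y^{(k_1)}\|_W^2\le C\delta^{10}\omega m^2,\qquad|\tilde y^{(k_2)}(v^\star)|\ge m-1\ge m/2 .
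\end{equation}
Next, $s_{k_2}-s_{k_1}\ge m-2\delta^5\ge m/2$, and $(s_l-s_{l-1})^2\le2\|\tilde u^{(l)}\|_W^2$. By the Cauchy--Schwarz inequality, (\ref{eq:pyth}) and (\ref{eq:two}),
$$\frac{m^2}4\le2k_2\sum_{l>k_1}\|\tilde u^{(l)}\|_W^2\le Ck_2\,\delta^{10}\omega m^2 .$$
Hence $k_2\ge c_0/(\delta^{10}\omega)$ for an absolute constant $c_0\in(0,1]$.

\medskip

Now fix a large $k$. Let $N$ be the largest integer with $L^{1968N}\le k$, and let $1/\delta$ be the least positive integer with $c_0/(\delta^{10}\omega)\ge k$. Then $\delta^{-10}\ge k\omega\ge L^{1790N}$, which is (\ref{eq:delta}). We also have $k\le k_2$ and $1/(\delta^{10}\omega)\le Ck$. The residual norms are non-increasing, so
$$\|y-\tilde y^{(k)}\|_W^2\ge\|y-\tilde y^{(k_2)}\|_W^2\ge W(v^\star)\frac{m^2}4\ge\frac{m^2}{Ck}.$$
Furthermore, $m\ge k^{\kappa'}/2$ with $\kappa'=\log1.98/(1968\log L)>\kappa$.

\medskip

All the weights are integer multiples of $\delta^{10}\omega L^{-178}$. After normalization, $W$ is therefore the empirical measure of a sample of size at most $Ck$, with $M\le C\log k$ distinct points. We can write $y=u+b$ with
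$$u=\sum_{v\in G_0}y(v)\one_{\{\cdot\,\ge v\}},\qquad b=-\sum_{v\in G_0}y(v)\one_{\{\cdot\,>v\}},$$
and both functions are bounded by $534$. The algorithms are positively homogeneous, so we may divide $y$, $u$ and $b$ by $534$. Since $\kappa'>\kappa$, assertion (ii) follows for large $k$.

\medskip

The first part of (i) is Proposition \ref{pro:back}. Each of $\bot$ and $\top$ has mass at least $1/3$, so the same proposition bounds $|\hat u^{(l)}|$ and $|\hat b^{(l)}|$ by $1+\sqrt3<3$ at these two points. By monotonicity, this bound holds everywhere on $P$.
\end{proof}

In the plane, examples can be placed side by side without interacting. This removes the dependence of the design on $k$.

\begin{corollary}\label{cor:single}
There exist a discrete probability measure $\mu$ on $[0,1]^2$ and a function $y=u+b$, with $u$ isotone, $b$ antitone and $\|u\|_\infty,\|b\|_\infty\le1$, such that assertion (i) of Theorem \ref{th:main} holds, while
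$$\|y-\tilde y^{(k)}\|\ge k^{-1/2+\kappa/2}\ \text{ for all large }k,\qquad\sup_k\|\tilde y^{(k)}\|_\infty=\infty .$$
\end{corollary}

\begin{proof}
For each large integer $e$, take the example of Theorem \ref{th:main} for $k=2^e$. Rescale it into a square $Q_e\subset[0,1]^2$, and give it a total mass proportional to $e^{-2}$. Choose the squares along the antidiagonal, so that points of different squares are incomparable. A function is then isotone if and only if it is isotone on each square. Hence both algorithms act separately on each square, which gives (i) and the unboundedness. For $2^{e-1}<k\le2^e$, the square $Q_e$ alone contributes at least $2^{-e(1-2\kappa)}/(Ce^2)$ to $\|y-\tilde y^{(k)}\|^2$. This exceeds $k^{-1+\kappa}$ for large $k$.
\end{proof}

Let us add three remarks.
\begin{enumerate}
\item The examples extend to every $d\ge2$, by adding constant coordinates.
\item The ties in the sample of Theorem \ref{th:main} can be removed. For small $\gamma>0$, the map $v\mapsto v+\gamma(v_1+v_2)(1,1)$ preserves the order on $P$ and makes every comparison strict in both coordinates. The copies of a point can then be spread along a short antidiagonal segment. By symmetry and uniqueness of the projections, they all receive the same fitted value as before.
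\item The boosting residuals are alternating projections onto the polar cones of ${\cal C}^+$ and ${\cal C}^-$, started from a point of ${\cal C}^++{\cal C}^-$. Corollary \ref{cor:single} thus shows that Theorem 3 of \cite{BK} does not extend from two subspaces to two closed convex cones, even opposite ones.
\end{enumerate}

\section{Discussion}\label{sec:disc}

The loss suffered by boosting is at most polynomial. After an isotonic step, the residual has no positive correlation with any isotone function. The monotone function best correlated with it is therefore its antitonic regression, and symmetrically after an antitonic step. From its second projection on, \textsf{I.I.B.R.} is thus matching pursuit for the dictionary of monotone functions of norm one.

\medskip

By \cite{DT}, after $l$ steps of matching pursuit started from a combination of dictionary elements whose coefficients have $\ell_1$ norm $A$, the residual has norm at most $Al^{-1/6}$. We apply this to $u+b-\tilde u^{(1)}$. If $\|u\|_\infty,\|b\|_\infty\le1$, we obtain
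$$\|y-\tilde y^{(k)}\|\le4(2k-1)^{-1/6}$$
for every design. For $d\ge2$, the worst-case exponent of boosting therefore lies between $1/6$ and $1/2-\kappa$. We do not know its value, nor whether it depends on $d$.

\medskip

It is also open whether the gap occurs on a regular grid. Our construction needs thin rectangles with almost no mass, and it does not adapt directly to that case. For extending the method of \cite{GJNN} to several covariates, the conclusion is that the backfitting form keeps the guarantee $k^{-1/2}$ for all designs, and the boosting form does not.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:geo}}

We work in the \emph{frame} of generation $i$, that is, after applying $\Phi^{-i}$. In this frame:
\begin{itemize}
\item the points of $G_i\cup Z_i$ satisfy $|v_1|\ge1/2$, and those of later generations satisfy $|v_1|\le1/25$;
\item the points of the column $h$ of $G_{i+1}$ satisfy $|v_2-h|\le1/25$, and those of $Z_{i+1}$ satisfy $v_2\in\frac12+\Z$;
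\item the points of generations $i+2$ and later satisfy $|v_2|\le1/25$.
\end{itemize}
Each point of $G_l$, $l\ge i$, is within $1/4$, in each coordinate, of a point of $\Z^2$, which we call its \emph{label}. The set $Z_i$ contains all points of $[-24,24]^2$ with two half-integer coordinates. Consequently,
\begin{equation}\label{eq:label}
\text{$v\ll v'$ if the label of $v'$ exceeds that of $v$ in both coordinates.}
\end{equation}
The set $Z_i$ also contains $(c+\frac12,-23)$, so $g_c\ll g_{c'}$ for $c<c'$.

\medskip

By (B2), two bars $(c,j)$ and $(c',j')$ of the same height are strictly nested, say $c<c'$ and $j'<j$. The longer bar has the thinner rectangle. Therefore neither rectangle contains an end of the other bar. Moreover, for every bar $(c',j')$ of height $h$,
\begin{equation}\label{eq:extra}
\Big(j'+\frac12,\,h-\frac1{4j'}\Big)\in Z_i,\qquad\Big(c'-\frac12,\,h+\frac1{4j'}\Big)\in Z_i.
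\end{equation}
Indeed, these points miss the rectangles of this bar and of the shorter ones horizontally, and they miss all other rectangles vertically.

\medskip

(a) Since $1/25<1/(4j)\le1/4$, the above facts identify the points of $I_p$ in generations $i$ and later. In the frame of an earlier generation, the rectangle of $p$ lies in $\{|v_1|\le1/25\}$, so it contains no point of that generation. By (B2), the points of the column $c$ ranked before $p^-$ belong to higher bars. They have a smaller first coordinate and a larger second coordinate than every point of $I_p$. Being also pairwise incomparable, they can be added to $I_p$ without destroying order-convexity.

\medskip

(b) Put $h=h(p)$. The labels of $p^-$ and $p^+$ are $(c,h)$ and $(j,h)$, with $c<0<j$. A point of $G\setminus I_p$ in a later generation has label $(0,h')$ with $h'\ne h$, and a guard of $G_i$ has label $(c',-23)$ with $c'<0$. In both cases (\ref{eq:label}) applies.

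There remain the ends of a later bar $p'=(c',j')$ of generation $i$. Here either $c'>c$, or $c'=c$ and $j'<j$. If $h(p')>h$, then $c'>c$ by (B2), and both ends $v$ of $p'$ satisfy $p^-\ll v$. If $h(p')<h$, then $j'<j$ by (B2), and both satisfy $v\ll p^+$. If $h(p')=h$, then $c'>c$ and $j'<j$, and (\ref{eq:extra}) gives $(p')^-\ll p^+$ and $p^-\ll(p')^+$.

Finally, a point ranked after the guard $g_c$ is either a later guard of the same generation, or a point whose label exceeds $(c,-23)$ in both coordinates.

\medskip

(c) Let $v$ be left and $v'<v$. Suppose first that $v'\in G_l$ with $l\le i-2$. In the frame of generation $l$, the label of $v$ is $(0,0)$. Both coordinates of the label of $v'$ are non-zero, hence negative, and (\ref{eq:label}) applies.

Otherwise, comparing first coordinates in the frame of generation $i$ shows that $v'$ is a left point of $G_i$. Its column has a smaller index than that of $v$, since the points of a column are incomparable. The points $v$ and $v'$ cannot be ends of bars of the same height, for $v'$ would belong to the longer bar and would have the larger second coordinate. So either both are guards, or (\ref{eq:label}) applies. The case of a right point is symmetric, without the guards.

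\subsection{Proof of Proposition \ref{pro:flow}}

For $v\in G_i$, define the \emph{amplitude} $a(v)=(-1)^i\rho_t(v)$, and put $f^\sharp(v)=(-1)^if(v)$. Then $\langle\rho_t,f\rangle_w=\sum_vw(v)a(v)f^\sharp(v)$ and $\dot a=-\sum_fq_ff^\sharp$. We say that $f$ \emph{lowers} $v$ if $f^\sharp(v)=1$, and \emph{raises} $v$ if $f^\sharp(v)=-1$. The \emph{time spent} on a class of moves, which may depend on $t$, is the integral of the sum of $q_f(t)$ over this class.

\medskip

{\it Step 1: signs.} Let $f$ be optimal, and let $v\in G_i$ satisfy $a(v)f^\sharp(v)<0$. If $v$ is left, replace $f$ by zero on $\{v'\le v\}$. If $v$ is right, do so on $\{v'\ge v\}$. The result is still a move. By Lemma \ref{lem:geo}(c) and (\ref{eq:move}), each point $v'\ne v$ removed from the support lies in $G_{i-1}$ and satisfies $f(v')=f(v)$. By optimality, the removed terms have a non-negative sum. Hence there is $v'\in G_{i-1}$ with
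\begin{equation}\label{eq:parent}
f^\sharp(v')=-f^\sharp(v)\qquad\text{and}\qquad a(v')f^\sharp(v')>0.
\end{equation}
In particular, an optimal move can lower a point of negative amplitude only if the previous generation contains a point of negative amplitude. By induction on $i$, all amplitudes are non-negative at all times. Using (\ref{eq:parent}) again, we obtain:
\begin{itemize}
\item[$(*)$] an optimal move which raises a point of $G_i$ of positive amplitude lowers a point of $G_{i-1}$ of positive amplitude.
\end{itemize}

{\it Step 2: the induction hypothesis.} Let $\eta=10^{-3}$ and $\epsilon=10^{-6}$. For $0\le i\le N$, we construct a scale $m_i\ge2$ and a time $t_i\le400m_i$ at which the following conditions hold, with $m=m_i$.
\begin{itemize}
\item[(H1)] Each column $h$ of $G_i$ has a level $\lambda_h$ such that $|a(v)-\lambda_h|\le2\eta m$ for all its points $v$. Moreover, $|\lambda_h-m|\le m/100$ if $h\in{\cal R}$, and $|\lambda_h-3m/2|\le m/20$ if $h\in{\cal L}$.
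\item[(H2)] The amplitudes in generations after $i$ are at most $2\eta m$.
\item[(H3)] $\sum_{l<i}400^{i-l}\sum_{v\in G_l}a(v)\le401\epsilon m$, and $J(\rho_{t_i})\le2000\,mL^{-178i}$.
\end{itemize}
They hold for $t_0=0$ and $m_0=2$. Assume them for some $i<N$, and consider the interval $[t_i,t_i+200m]$. Amplitudes change at speed at most one, so they are all at most $3+600m\le1000m$ on this interval.

\medskip

A point of $G_i$ is \emph{alive} from time $t_i$ until its amplitude first drops to $\epsilon m$, and is \emph{dead} from then on. The points of earlier generations are all dead. An optimal move is \emph{exceptional} if it is non-zero at some dead point of positive amplitude. Otherwise it is \emph{ordinary}.

\medskip

{\it Step 3: exceptional moves take little time.} Let
$$\Psi=\sum_{l\le i}400^{i-l}\sum_{v\in G_l,\ v\text{ dead}}a(v).$$
This non-negative quantity is at most $401\epsilon m$ at time $t_i$, and it jumps by $\epsilon m$ at each of at most $178$ deaths. A Lipschitz function has zero derivative almost everywhere on its zero set. Between deaths, we therefore have almost everywhere
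$$\dot\Psi=-\sum_fq_fD_f,\qquad D_f=\sum_{l\le i}400^{i-l}\sum_{v\in G_l\text{ dead},\ a(v)>0}f^\sharp(v).$$
If $f$ is ordinary, then $D_f=0$. If $f$ is exceptional, let $l\le i$ be the earliest generation in which $f$ is non-zero at a point of positive amplitude. By $(*)$, $f$ raises no point of $G_l$ of positive amplitude. It lowers at least one such point which is dead. Thus
$$D_f\ge400^{i-l}-178\sum_{0\le e<i-l}400^e\ge1.$$
The time spent on exceptional moves is consequently at most $579\epsilon m<\eta m$. Their total contribution to any amplitude is at most $\eta m$ in absolute value.

\medskip

{\it Step 4: ordinary moves respect the ranking.} Let $\nu$ be the rank of a point of $G_i$. Suppose that an order-convex set $S\subset G_i\cup G_{i+1}$ contains all alive points of rank at most $\nu$. We claim that every ordinary move $f$ lowers all these points.

Compare $f$ with the move $(-1)^i\one_S$. At each point of rank at most $\nu$, the latter contributes at least as much as $f$ to the inner product with $\rho_t$. Indeed, alive points are in $S$, and $f$ contributes nothing at dead points. At an alive point which $f$ does not lower, the gain is at least $L^{-\nu}\epsilon m$. The total loss at ranks above $\nu$ is at most $2000\,mL^{-\nu}/(L-1)$, which is smaller. Such a point would contradict the optimality of $f$, and the claim follows.

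\medskip

{\it Step 5: the phases.} We show, by induction along the ranking, that the flow goes through one phase for each bar and each guard of generation $i$. The phase of a bar $p=(c,j)$ ends when $p^+$ dies, and that of $g_c$ ends when $g_c$ dies. The inductive assertion is that, at the start of either phase,
\begin{itemize}
\item the alive points of earlier rank all belong to the column $c$;
\item the points of this phase, and all later points of $G_i$, have so far been affected by exceptional moves only.
\end{itemize}
By (H1), the amplitudes at time $t_i$ lie in $[1.44m,1.56m]$ for the left points of $G_i$, and in $[0.98m,1.02m]$ for the right points.

\medskip

Consider the phase of $p=(c,j)$. As long as both ends are alive, Step 4 applies with the order-convex set of Lemma \ref{lem:geo}(a), so every ordinary move lowers $p^-$ and $p^+$. By (\ref{eq:move}) and Lemma \ref{lem:geo}(b), it raises the whole column $h(p)$ of $G_{i+1}$, and it vanishes at every other point ranked after $p^+$. It follows that $p^+$ dies before $p^-$. The time $\tau_p$ spent on ordinary moves during this phase satisfies
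\begin{equation}\label{eq:tau}
|\tau_p-\lambda_j|\le2\eta m+\eta m+\epsilon m\le4\eta m.
\end{equation}
By $(*)$, ordinary moves never raise an alive point. From the end of the phase on, we thus have $a(p^-)\le0.6m$ as long as $p^-$ is alive.

\medskip

Consider the phase of $g_c$. Step 4 applies with $S$ equal to the column $c$. Every ordinary move lowers all alive points of this column, and by Lemma \ref{lem:geo}(b) it vanishes at all points ranked after $g_c$. The left ends in the column are all dead after an ordinary time of at most $0.7m$. The guard dies after an ordinary time between $1.4m$ and $1.6m$. So the guard dies last, and the inductive assertion passes to the next phase.

\medskip

Let $t_{i+1}$ be the end of the last phase. There are $78$ phases of bars and $22$ phases of guards. Hence $70m\le t_{i+1}-t_i<200m$, and all phases take place in the interval under consideration.

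\medskip

{\it Step 6: closing the induction.} Put
$$m_{i+1}=\lambda_1+\lambda_2\in[1.98m,2.02m],\qquad\lambda_h'=\sum_{p:\,h(p)=h}\tau_p .$$
Then $t_{i+1}\le600m\le400m_{i+1}$. By (H2) and Steps 3 and 5, the amplitudes in the column $h$ of $G_{i+1}$ at time $t_{i+1}$ are within $3\eta m\le2\eta m_{i+1}$ of $\lambda_h'$. Those of later generations are at most $3\eta m$. By (B1) and (\ref{eq:tau}),
\begin{align*}
|\lambda_h'-m_{i+1}|&\le8\eta m\le m_{i+1}/100&&\text{for }h\in{\cal R},\\
|\lambda_h'-3m_{i+1}/2|&\le12\eta m+0.06m\le m_{i+1}/20&&\text{for }h\in{\cal L}.
\end{align*}
This proves (H1) and (H2) for $i+1$.

\medskip

Let $g$ be the last guard of $G_i$, whose weight is $L^{-178(i+1)}$. A positive time is spent on ordinary moves while $g$ is the only alive point. At such a moment, $J(\rho_t)\le2000\,m\,w(g)$. Since $J(\rho_t)$ is non-increasing, this still holds at $t_{i+1}$, which gives the second part of (H3).

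Singletons are order-convex, so $w(v)a(v)\le J(\rho_t)$ for every $v$. At time $t_{i+1}$, the point ranked $e$ places before $g$ therefore has amplitude at most $2000\,mL^{-e}$, while $a(g)=\epsilon m$. Hence
$$\sum_{l\le i}400^{i+1-l}\sum_{v\in G_l}a(v)\le400\epsilon m+2000\,m\sum_{e\ge1}400^{e+1}L^{-e}\le401\epsilon m,$$
and the induction is complete.

\medskip

To conclude, take $m=m_N$, $T'=t_{N-1}$ and $T=t_N$. Then $T-T'\ge70m_{N-1}\ge m$. The point $v^\star$ is left, so $|\rho_T(v^\star)|\ge m$ by (H1). At time $t_i$, the generations before $i$ contribute at most $J(\rho_{t_i})\sum_{l<i}\sum_{v\in G_l}a(v)$ to $\|\rho_{t_i}\|_w^2$, and all other amplitudes are at most $2m_i$. By (H3), $\|\rho_{t_i}\|_w^2\le CL^{-178i}m_i^2$. For $i=N-1$, this is the remaining inequality.

\subsection{Proof of Proposition \ref{pro:track}}

Denote the successive residuals by $e_{2k}=y-\tilde y^{(k)}$ and $e_{2k-1}=e_{2k-2}-\tilde u^{(k)}$. By (\ref{eq:pyth}), the increments $\tilde u^{(k)}$ and $\tilde b^{(k)}$ tend to zero. Any limit point $e$ of the residuals thus satisfies $\iso(e)=\anti(e)=0$. It is then orthogonal to all isotone functions, which span $\R^P$, so $e=0$. Hence $\tilde y^{(k)}\to y$.

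\medskip

Since $\sum_vw(v)\le1/9$, we have $\|y\|_w\le1$. All residuals and increments therefore have $W$-norm at most $\delta^5$. So the residuals are bounded by $\delta^5$ at $\bot$ and $\top$, and by $\delta^2$ on $Z$. The increments are monotone, so they are bounded by $\delta^5$ everywhere. In particular, $s_k-s_{k-1}\le2\delta^5$.

\medskip

{\it Step 1: interpolation.} Put
$$U_k=\sum_{l\le k}\big(\tilde u^{(l)}-\tilde u^{(l)}(\bot)\big),\qquad V_k=\sum_{l\le k}\big(\tilde b^{(l)}(\bot)-\tilde b^{(l)}\big),\qquad s_k'=V_k(\top).$$
Then $s_k=U_k(\top)$, $0\le s_k'-s_{k-1}'\le2\delta^5$, and $y-U_k+V_k=e_{2k}-e_{2k}(\bot)$. Evaluating the last identity at $\top$ shows that $|s_k-s_k'|\le2\delta^5$, and that $s_k$ and $s_k'$ have a common limit $s_\infty\le\infty$.

Define $U(t)$ and $V(t)$ by linear interpolation from $U(s_k)=U_k$ and $V(s_k')=V_k$, and by continuity at $s_\infty$ if it is finite. This is consistent, since $s_k=s_{k-1}$ implies $U_k=U_{k-1}$, and likewise for $V$. The derivatives $\dot U$ and $\dot V$ belong almost everywhere to the convex set
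$${\cal O}=\{\phi\text{ isotone on }P:\ \phi(\bot)=0,\ \phi(\top)=1\}.$$
Let $R_t=y-U(t)+V(t)$, which vanishes at $\bot$ and $\top$. If $t$ lies in $[s_{k-1},s_k]$ or in $[s_{k-1}',s_k']$, then it is within $4\delta^5$ of both $s_k$ and $s_k'$. Therefore
\begin{equation}\label{eq:R}
\|R_t-e_{2k}\|_\infty\le10\delta^5,\qquad\|R_t-e_{2k-1}\|_\infty\le10\delta^5 .
\end{equation}
In particular, $|R_t|\le2\delta^2$ on $Z$.

\medskip

{\it Step 2: the direction of the algorithm is nearly optimal.} Let $\phi\in{\cal O}$ and $t\in(s_{k-1},s_k)$. Then $\dot U(t)$ is a linear combination of $\tilde u^{(k)}$ and a constant, so $\langle e_{2k-1},\phi-\dot U(t)\rangle_W\le0$. The function $\phi-\dot U(t)$ is bounded by one and vanishes at $\bot$ and $\top$. The other points have total weight at most $M\delta^6$. By (\ref{eq:R}),
$$\langle R_t,\phi-\dot U(t)\rangle_W\le10M\delta^{11}.$$
Using $e_{2k}$ in the same way, we get $\langle R_t,\dot V(t)-\psi\rangle_W\le10M\delta^{11}$ for $\psi\in{\cal O}$. By Lemma \ref{lem:moves} and (\ref{eq:flow}), $-\dot\rho_t$ is of the form $\phi-\psi$ with $\phi,\psi\in{\cal O}$. Adding the two inequalities gives $\langle R_t,\dot R_t-\dot\rho_t\rangle_W\le20M\delta^{11}$. Hence, almost everywhere,
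\begin{equation}\label{eq:diff}
\frac12\frac{d}{dt}\|R_t-\rho_t\|_W^2\le20M\delta^{11}+\delta^{10}\big(\langle\rho_t,-\dot R_t\rangle_w-J(\rho_t)\big).
\end{equation}

{\it Step 3: averaging.} Consider an interval $[t,t+\ell]$ with $0<\ell\le\delta$. Let $\phi,\psi\in{\cal O}$ be the averages of $\dot U$ and $\dot V$ over it. Then
$$R_t-R_{t+\ell}=\ell(\phi-\psi)=\ell\int_0^1\big(\one_{\{\phi>\theta\}}-\one_{\{\psi>\theta\}}\big)\,d\theta .$$
By Lemma \ref{lem:moves}, the integrand is a move unless it is non-zero somewhere on $Z$. The set of such $\theta$ has measure at most $\sum_{z\in Z}|\phi(z)-\psi(z)|\le4M\delta^2/\ell$. Since $J\ge0$ and $\sum_vw(v)|\rho_t(v)|\le\|\rho_t\|_w\le1$, we obtain
$$\langle\rho_t,R_t-R_{t+\ell}\rangle_w\le\ell J(\rho_t)+4M\delta^2 .$$
Both $\dot\rho$ and $\dot R$ are bounded by one at every point of $P$. Replacing $\rho_s$ by $\rho_t$ in the following integral therefore changes it by at most $2\ell^2$, and so
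$$\int_t^{t+\ell}\big(\langle\rho_s,-\dot R_s\rangle_w-J(\rho_s)\big)\,ds\le6M\delta^2 .$$
For $t\le\min(T,s_\infty)$, we can split $[0,t]$ into at most $2T/\delta$ such intervals. As $R_0=\rho_0$, integrating (\ref{eq:diff}) yields
\begin{equation}\label{eq:Rrho}
\|R_t-\rho_t\|_W^2\le64MT\delta^{11}.
\end{equation}

{\it Step 4: the two extreme points.} If $\tilde b^{(k)}$ is constant, then it is zero, because $e_{2k-1}$ has zero mean. In that case $e_{2k}=e_{2k-1}$ is orthogonal to all isotone functions, and it vanishes. Otherwise, $\bot$ and $\top$ lie in different level sets of $\tilde b^{(k)}$. The weighted sum of $e_{2k}$ over a level set is zero, since the fitted value on that set can be perturbed in both directions. By the Cauchy--Schwarz inequality, $|e_{2k}(\bot)|$ and $|e_{2k}(\top)|$ are then at most
$$\sum_{v\in G\cup Z}W(v)|e_{2k}(v)|\le(M\delta^6)^{1/2}\delta^5 .$$
With (\ref{eq:R}), this gives $\|e_{2k}-R_t\|_W^2\le102M\delta^{16}$ for $t\in[s_{k-1},s_k]$. Combining this bound with (\ref{eq:Rrho}), we conclude that
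$$\|e_{2k}-\rho_t\|_W^2\le128MT\delta^{11}+204M\delta^{16}\le200MT\delta^{11}.$$

\end{document}
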